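# THE MINIMAX REGRET OF ITERATIVE RLVR: COVERAGE, LOCAL REGULARITY, AND THE COST OF STAYING ON-POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning with verifiable rewards (RLVR) alternates between drawing $n$ rollouts from the current policy and updating that policy. We determine, up to universal constants, the minimax KL-regularized regret of $T$ such iterations. The comparator is the best of $N$ policies, and we assume only that the reference model covers it with coefficient $C$. With regularization strength $\beta$ and $u=C\log N/n$, the minimax regret is

$$\min\Big\{1,\sqrt u,\frac u\beta\Big\}+\min\Big\{T,\sqrt{uT},\frac{uT}{\beta\log(CT)}\Big\}$$

whenever $\beta\log(CT)\le1/16$ and $N\ge(CT)^4$. For large batches the regret is therefore of order $1/n$ but nearly linear in $T$, even for realizable classes. We then show that a local regularity condition from recent work removes the dependence on $T$ entirely. The earlier guarantee under this condition has order $Tn^{-1/4}$, carries three further error terms at each iteration, and requires the comparator to lie in every trust region. Ours has order $1/n$ uniformly in $T$, has none of these terms, and drops that requirement.

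## 1 INTRODUCTION

Post-training a large language model (LLM) against a verifier is an iterative process. Each policy generates the batch on which its successor is trained, and a KL penalty ties all iterates to a reference model. A basic statistical question is how much regret this process must accumulate.

Anonymous (2026, Theorem 5.2) gives an upper bound for a method that minimizes a squared trajectory residual over a value class $\mathcal V$ and a KL trust region $\Pi_t\subseteq\Pi$. Suppose that the best policy $\pi^\dagger\in\Pi$ lies in every $\Pi_t$, and that $\pi_{t-1}$ covers $\Pi_t$ with coefficient $C_{t-1}$. That theorem bounds the regret, up to a constant, by

$$\sum_{t=1}^T\left[\eta_t+\sqrt{C_{t-1}}\left(\sqrt{\alpha_t}+B_{\Delta_t}\sqrt[4]{\frac{\log(T|\Pi_t||\mathcal V|/\delta)}{n}}\right)+\zeta\delta_t\right].\tag{1.1}$$

Here $\eta_t$ is an assumed value-selection error, $\alpha_t$ is an approximation error, $\zeta\delta_t$ is the cost of the trust region, and $B_{\Delta_t}$ grows with the response length. The bound is linear in $T$ and need not vanish as $n\to\infty$.

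Logarithmic regret is known for KL-regularized problems under other hypotheses. Those results require a realizable reward class, and they pay either an eluder dimension (Zhao et al., 2025a) or a factor $e^{2/\beta}$ (Wang et al., 2026). Misspecification adds a term linear in $T$ (Hong et al., 2026). They do not say what coverage alone permits, or what a local condition adds to it. We answer both questions.

- **The minimax regret.** Under single-policy coverage, we prove upper and lower bounds that match in $T,n,C,\beta$ and $\log N$, with no logarithmic gap (Theorem 4.2). They reveal a long phase in which the regret grows as $T/\log(CT)$.
- **Bounded regret under local regularity.** Under the local condition behind (1.1), we obtain total regret of order $1/n$ for all $T$. We need no realizability and no value class, and the comparator need not stay in the trust region (Theorem 4.3).
- **One algorithm for both results.** It runs exponential weights with a trust-region penalty and a matching bonus. The two telescope across iterations, which pays for the use of stale rollouts (Theorem 3.1).

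Our algorithm differs from the one analyzed in (1.1). Some change is unavoidable, because no method whose iterates stay in $\Pi$ has uniformly bounded regret (Theorem 4.1). Appendix C discusses earlier work and credits the techniques we use.

## 2 PRELIMINARIES

Prompts are drawn from an unknown distribution $\rho$. A policy $\pi(\cdot\mid x)$ is a distribution on a finite set of completions. A rollout $(x,y,R)$ has a reward $R\in[0,1]$ with conditional mean $r(x,y)$. A *deterministic verifier* is the case $R=r(x,y)\in\{0,1\}$.

For any divergence, a subscript $x$ denotes its value at prompt $x$, and no subscript denotes its average over $\rho$. With $\mu=\pi_{\rm ref}$ and $\beta>0$, the objective is

$$J(\pi)=r(\pi)-\beta\,\mathrm{KL}(\pi\|\mu),\qquad r(\pi):=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot\mid x)}\,r(x,y).$$

The learner knows $\mu$, $\beta$ and a class $\Pi$ with $|\Pi|\le N$, where $N\ge2$. It starts at $\pi_0=\mu$. At iteration $t$ it receives $n$ independent rollouts from $\pi_{t-1}$ and outputs $\pi_t$. As in (1.1), the regret is

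$$\mathrm{Reg}_T=\sum_{t=1}^T\big[J(\pi^\dagger)-J(\pi_t)\big],\qquad\pi^\dagger\in\arg\max_{\pi\in\Pi}J(\pi).$$

Another starting policy with bounded $\beta\log(\pi_0/\pi_{\rm ref})$ reduces to this case: subtract that quantity from the reward and rescale.

We write $\pi\le Mq$ if $\pi(y\mid x)\le Mq(y\mid x)$ for all $x,y$.

**Assumption 1** (Single-policy coverage). *For a known $C\ge2$, we have $\pi^\dagger\le C\mu$.*

The hypotheses of (1.1) at $t=1$ already imply Assumption 1. We delete from $\Pi$ every policy that violates $\pi\le C\mu$, which keeps $\pi^\dagger$. Set

$$d=\log N,\qquad u=\frac{Cd}{n},\qquad B=1+\beta\log C,\qquad L=\log\frac{4N}{\delta}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, which we have not optimized.

For a distribution $w$ on $\Pi$, let $p_w=\sum_\pi w(\pi)\pi$ be the sequence-level mixture. Expanding the KL term gives

$$J(p_w)=\sum_\pi w(\pi)J(\pi)+\beta I(w),\qquad I(w):=\sum_\pi w(\pi)\,\mathrm{KL}(\pi\|p_w).\tag{2.1}$$

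## 3 MAIN ALGORITHM

By (2.1), a mixture earns a surplus $\beta I(w)$ over its components. We spend this surplus on the variance of importance weighting. That variance is measured by

$$\chi_{M,x}(\pi,q)=\sum_y\frac{(\pi(y\mid x)-q(y\mid x))^2}{q(y\mid x)+\pi(y\mid x)/M},\qquad M\ge1,$$

with the convention $0/0=0$.

**Parameters.** The algorithm takes a clipping level $M\ge2$, a replay rate $\varepsilon\in[0,1/2]$, and trust-region weights $\zeta_0\in(0,1]$, $\zeta\in(0,2/M]$ and $\nu\in\{0,\beta/105\}$. Define

$$D_x=\zeta\chi_{M,x}+\nu\,\mathrm{KL}_x,\qquad D^0_x=\zeta_0\chi_{1,x}+5D_x,$$

$$\gamma^{-1}=1000\max\{B^2/\zeta,\ \nu\Lambda\},\qquad\gamma_0^{-1}=1000\max\{B^2C/\zeta_0,\ \nu\Lambda\}.$$

Here $\Lambda=\sup_x\max_{\pi,\pi'\in\Pi}\mathrm{KL}_x(\pi\|\pi')$. Only Theorem 4.3(b) uses $\nu>0$. When $\nu=0$, all terms containing $\nu$ are omitted and $\Lambda$ may be infinite.

**One step.** Given weights $w$, an anchor policy $q$, and a rollout $(x,y,R)$ from a policy $b$, compute for each $\pi\in\Pi$

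$$\xi(\pi)=R\,\frac{\min\{\pi(y\mid x),Mb(y\mid x)\}-q(y\mid x)}{b(y\mid x)}-\beta\big[\mathrm{KL}_x(\pi\|\mu)-\mathrm{KL}_x(q\|\mu)\big],\tag{3.1}$$

$$g(\pi)=\xi(\pi)-2D_x(\pi,q)+6D_x(\pi,p_w),\qquad w^{\rm new}(\pi)\propto w(\pi)e^{\gamma g(\pi)}.\tag{3.2}$$

The term $\xi(\pi)$ estimates $J(\pi)-J(q)$. The second term of $g$ is the trust-region penalty and the third is the bonus.

**Iteration 1.** Start from uniform weights and process the first $\lceil n/2\rceil$ rollouts. Use $b=\mu$, take the current mixture $p_w$ as the anchor, and replace $(M,D,\gamma)$ by $(C,D^0,\gamma_0)$. Keep the other rollouts unexamined in a *reserve*. Then reset the weights to uniform. This is the only reset.

**Iteration $t\ge2$.** Perform $n$ steps with $q=\pi_{t-1}$ and $b=b_t:=(1-\varepsilon)\pi_{t-1}+\varepsilon\mu$. Each step uses an unused reserve rollout with probability $\varepsilon$, and otherwise the next rollout of the current batch. If a step finds the reserve empty, the algorithm *aborts* and outputs $\mu$ from then on.

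In every iteration, the output $\pi_t$ is the average of the mixtures $p_w$ held just before each step of that iteration.

**Theorem 3.1.** *Let Assumption 1 hold, and define*

$$\Gamma_0=14\zeta_0\,\mathbf 1\Big\{\zeta_0>\frac\beta{126}\Big\},\qquad\Gamma_1=35\zeta C\,\mathbf 1\Big\{\zeta>\frac{\beta\log(eM)}{630M}\Big\},$$

$$U_t=\mathbb E_x\sum_y\big(\pi^\dagger(y\mid x)-Mb_t(y\mid x)\big)_+.$$

*With probability at least $1-\delta$, for every $T$ such that the first $T$ iterations do not abort,*

$$\mathrm{Reg}_T\le\frac{6L}{n}\Big(\frac1{\gamma_0}+\frac1\gamma\Big)+\Gamma_0+T\Gamma_1+\sum_{t=2}^T\big[U_t-D(\pi^\dagger,\pi_{t-1})\big].\tag{3.3}$$

The statistical term in (3.3) is paid only once. Growth in $T$ can come only from a large trust-region weight or from mass of $\pi^\dagger$ that the rollouts fail to cover.

## 4 REGRET GUARANTEE

We first record why the iterates must be allowed to leave $\Pi$. The analogous fact is classical in aggregation (Juditsky et al., 2008).

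**Theorem 4.1** (Mixing is necessary). *There is a class of two policies such that all likelihood ratios among them and $\mu$ are at most $2$, with the following property. For all $\beta,n,T$, every learner whose outputs lie in $\Pi$ has $\mathbb E\,\mathrm{Reg}_T\ge\sqrt{T/n}/42$ for some Bernoulli rewards.*

Our main theorem concerns arbitrary learners. Define

$$\Psi_{\rm init}=\min\Big\{1,\sqrt u,\frac u\beta\Big\},\qquad\Psi_{\rm iter}=\min\Big\{T,\sqrt{uT},\frac{uT}{\beta\log(CT)}\Big\}.$$

**Theorem 4.2** (Minimax regret). *Under Assumption 1, the bounds in (a) and (b) are attained by a tuning of the algorithm of Section 3, or by always outputting $\mu$.*

*(a) For every $\beta>0$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\lesssim\min\big\{T,\ B\sqrt{CTL/n}\big\}.$$

*(b) If $\beta\log(CT)\le1/16$, then $\mathbb E\,\mathrm{Reg}_T\lesssim\Psi_{\rm init}+\Psi_{\rm iter}$.*

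*(c) If also $N\ge(CT)^4$, then every learner has $\mathbb E\,\mathrm{Reg}_T\gtrsim\Psi_{\rm init}+\Psi_{\rm iter}$ on some instance satisfying Assumption 1, even if it knows $\rho$. The instance can be chosen with Bernoulli rewards and with $\Pi$ containing the unrestricted maximizer of $J$. Alternatively, it can be chosen with a deterministic verifier.*

Part (a) replaces $Tn^{-1/4}$ in (1.1) by $\sqrt{T/n}$ and removes $\eta_t$, $\alpha_t$ and $\zeta\delta_t$. It uses coverage at the first iteration only.

The term $\Psi_{\rm init}$ is the one-batch rate, whose form is familiar from offline learning (Ji et al., 2026b). The main content of the theorem is the dependence on $T$. For $n\ge CTd/\beta^2$, parts (b) and (c) give

$$\text{minimax regret}\asymp\frac{C\log N}{\beta n}\Big(1+\frac{T}{\log(CT)}\Big).$$

In the worst case, then, all later batches together improve the average iterate by at most a logarithmic factor over the first iterate. By contrast, a learner that ignores regret can sample from $\mu$ throughout and return a final policy with suboptimality $O(u/(\beta T))$, by (b) applied to a single batch of size $nT$. Part (c) also rules out any regret bound of the form $\mathrm{poly}(C,1/\beta,\log N,\log T)$ under coverage alone.

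We now add the local condition behind (1.1).

**Assumption 2** (Local regularity). *There are known $\kappa>0$ and $M\ge2$ such that, almost surely, for every $t$ and every $\pi\in\Pi$,*
$$\mathrm{KL}(\pi\|\pi_{t-1})\le\kappa\quad\Longrightarrow\quad\pi\le M\pi_{t-1}.$$

As in Anonymous (2026), the condition refers to the iterates of the algorithm being analyzed. It holds for our algorithm whenever the implication holds for $\mu$ and for all mixtures of $\Pi$. Let

$$\mathfrak B=\frac{B^2L}{n}\Big(C+M+\frac C\beta+\frac{M}{\beta\log M}\Big).$$

**Theorem 4.3** (Bounded regret). *Let Assumption 1 hold. Take $\varepsilon=0$, $\zeta_0=\min\{1,\beta/126\}$ and $\zeta=\min\{2,\beta\log(eM)/630\}/M$.*

*(a) Take $\nu=0$. With probability at least $1-\delta$, we have $\mathrm{Reg}_T\lesssim\mathfrak B$ for every $T$ such that $\pi^\dagger\le M\pi_{t-1}$ for $2\le t\le T$.*

*(b) Let Assumption 2 hold and let $\Lambda<\infty$. Put $\nu=\beta/105$, $\omega=\min\{1,\nu\kappa/4\}$ and $k=\lceil3CL/(\omega^2n)\rceil$. With probability at least $1-2\delta$, the variant of the algorithm given in Appendix B.3 satisfies*

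$$\mathrm{Reg}_T\lesssim\mathfrak B+\frac{\beta\Lambda L}{n}+(k-1)\qquad\text{for all }T.$$

*The last term is at most $3CL/(\omega^2n)$, and it is zero once $n\ge3CL/\omega^2$.*

The condition in (a) follows from the two hypotheses of (1.1), namely local coverage and $\pi^\dagger\in\bigcap_t\Pi_t$. Part (b) drops the second hypothesis. Finiteness of $\Lambda$ also follows from the hypotheses of (1.1). There, token-level log-ratios to $\mu$ are bounded by $\log C_{\rm ref}$, so $\Lambda\le2H\log C_{\rm ref}$ for responses of length $H$.

For $M=C$ and $\beta\log C\le1/16$, we have $\mathfrak B\asymp CL/(\beta n)$. The order $Cd/(\beta n)$ is unavoidable when $n\ge Cd/\beta^2$ and $N\ge16$. Indeed, the hard class in Lemma B.1 then has pairwise likelihood ratios at most $2$, so it satisfies Assumption 2 with $M=C$ and any $\kappa$.

## 5 CONCLUSION

Under coverage alone, large-batch RLVR has minimax regret nearly linear in the number of iterations. Local regularity makes the regret bounded, even for misspecified classes.

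These guarantees are statistical. The algorithm keeps a weight for each policy and evaluates divergences exactly at the sampled prompts, and we do not claim an efficient implementation. The matching lower bound is limited to $\beta\log(CT)\le1/16$ and $N\ge(CT)^4$. We do not claim that the dependence on $M$, $\kappa$ or $\Lambda$ in Theorem 4.3 is optimal.

## A TECHNICAL PROOFS FOR SECTION 3

**Lemma A.1.** *Fix a prompt, omit it from the notation, and let $M\ge1$.*

*(a) $\chi_M(\pi,q)$ is convex in $q$, and $\sum_y(\sqrt\pi-\sqrt q)^2\le\chi_1(\pi,q)\le\chi_M(\pi,q)\le M+1$.*

*(b) $\chi_M(\pi,q)\le\frac{6M}{\log(eM)}\mathrm{KL}(\pi\|q)$.*

*(c) $\sum_\pi w(\pi)\chi_M(\pi,p_w)\le C$ for every distribution $w$ on $\Pi$.*

*(d) If $M\ge2$, then $\sum_y(\pi-Mq)_+\le\frac2M\chi_M(\pi,q)$.*

*(e) If $\pi,q\le C\mu$, then $\beta^2[\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(q\|\mu)]^2\le72B^2\chi_1(\pi,q)$.*

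***Proof of Lemma A.1.*** (a) Each summand is the square of an affine function divided by a nonnegative affine function, so it is convex. The first inequality uses $(\sqrt\pi+\sqrt q)^2\ge\pi+q$, and the second is immediate. For the last, a summand is at most $M\pi$ when $\pi\ge q$, and at most $q$ otherwise.

(b) We may assume $\pi\ll q$. Put $z=\pi/q$ and $f(z)=z\log z-z+1$, so that $\mathrm{KL}(\pi\|q)=\sum_yqf(z)$. It suffices to bound

$$\frac{(z-1)^2}{(1+z/M)f(z)}.$$

For $z<1$, we have $f(z)\ge(z-1)^2/2$, so the ratio is at most $2$. For $z>1$, the inequality $\log z\ge2(z-1)/(z+1)$ gives $f(z)\ge\frac12(z-1)\log z$. The ratio is then at most $2(z-1)/((1+z/M)\log z)$. If $z\le eM$, this is at most $2eM/\log(eM)$, because $(z-1)/\log z$ is increasing. If $z>eM$, it is at most $2M/\log(eM)$.

(c) For $w(\pi)>0$, we have $\chi_M(\pi,p_w)\le\sum_y\pi^2/p_w\le C\sum_y\mu\pi/p_w$. Average over $w$.

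(d) Where $\pi>Mq$, the denominator is at most $2\pi/M$, and $(\pi-q)^2\ge\pi(\pi-2q)\ge\pi(\pi-Mq)$.

(e) Write $\mathrm{KL}(\pi\|\mu)=\mathbb E_\mu h(\sqrt{\pi/\mu})$ with $h(z)=2z^2\log z$. On $[0,\sqrt C]$ we have $|h'(z)|\le2(1+\log C)\max\{1,z\}$. Also $\mathbb E_\mu\max\{1,\pi/\mu,q/\mu\}\le3$. The mean value theorem and Cauchy–Schwarz bound the squared difference of the two divergences by

$$12(1+\log C)^2\sum_y(\sqrt\pi-\sqrt q)^2.$$

For $C\ge2$, we have $12(1+\log C)^2\le72\log^2C$. Now apply (a). □

Consider a run of (3.2) from uniform weights. Let $w_s$, $p_s$ and $q_s$ be the weights, mixture and anchor just before step $s$. Let $\mathbb E_s$ denote expectation given the past, under which the prompt has law $\rho$.

Call the run *admissible* if $0\le\gamma D_x(\pi,p)\le1/72$ for all $x$, all $\pi\in\Pi$ and all mixtures $p$, and if for all $s$ and $\pi\in\Pi$,

$$\gamma|\xi_s(\pi)|\le\tfrac12,\qquad2\gamma\,\mathbb E_s\xi_s(\pi)^2\le D(\pi,q_s),\qquad\mathrm{bias}_s(\pi):=J(\pi)-J(q_s)-\mathbb E_s\xi_s(\pi)\ge0.$$

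Define

$$\Gamma(D)=\sup_w\Big[7\sum_\pi w(\pi)D(\pi,p_w)-\beta I(w)\Big].$$

**Lemma A.2.** *For an admissible run, with probability at least $1-\delta/2$, for all $S$ and all $\pi\in\Pi$,*

$$\sum_{s\le S}\big[J(\pi)-J(p_s)+5D(\pi,p_s)-4D(\pi,q_s)-\mathrm{bias}_s(\pi)\big]\le\frac{3L}\gamma+S\,\Gamma(D).$$

***Proof of Lemma A.2.*** Admissibility gives $|\gamma g_s(\pi)|\le1$ and

$$\begin{aligned}\gamma g_s(\pi)^2&\le2\gamma\xi_s(\pi)^2+8\gamma D_x(\pi,q_s)^2+72\gamma D_x(\pi,p_s)^2\\&\le2\gamma\xi_s(\pi)^2+D_x(\pi,q_s)+D_x(\pi,p_s).\end{aligned}$$

Hence $G_s^\pm(\pi):=\mathbb E_sg_s(\pi)\pm\gamma\,\mathbb E_sg_s(\pi)^2$ satisfy

$$\begin{aligned}G_s^+(\pi)&\le J(\pi)-J(q_s)+7D(\pi,p_s),\\G_s^-(\pi)&\ge J(\pi)-J(q_s)-\mathrm{bias}_s(\pi)-4D(\pi,q_s)+5D(\pi,p_s).\end{aligned}\tag{A.1}$$

Let $W_S=\prod_{s\le S}\langle w_s,e^{\gamma g_s}\rangle$. The update rule gives $W_S\ge N^{-1}\exp(\gamma\sum_{s\le S}g_s(\pi))$ for every $\pi$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes

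$$W_S\exp\Big(-\gamma\sum_{s\le S}\langle w_s,G_s^+\rangle\Big)\qquad\text{and}\qquad\exp\Big(\gamma\sum_{s\le S}\big[G_s^-(\pi)-g_s(\pi)\big]\Big),\quad\pi\in\Pi,$$

are nonnegative supermartingales starting at $1$. By Ville's inequality, all of them stay below $e^L$, except with probability $(N+1)e^{-L}\le\delta/2$. On that event,

$$\sum_{s\le S}\big[G_s^-(\pi)-\langle w_s,G_s^+\rangle\big]\le\frac{\log N+2L}{\gamma}\le\frac{3L}\gamma.$$

Substitute (A.1) and use (2.1). □

***Proof of Theorem 3.1.*** We analyze the algorithm with an infinite reserve, which agrees with the actual algorithm until it aborts. Rollouts are revealed only when used. Given the past, each step of iteration $t\ge2$ therefore sees a fresh rollout from $b_t$.

*Admissibility for $t\ge2$.* By Lemma A.1(a), $\zeta\chi_{M,x}\le3$. By convexity, $\mathrm{KL}_x(\pi\|p)\le\Lambda$ for mixtures $p$. Thus $\gamma D_x\le4/1000$.

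Since $q\le2b$ and both KL terms in (3.1) lie in $[0,\log C]$, we have $|\xi|\le M+B$. Hence $\gamma|\xi|\le3/1000$. The bias equals

$$\mathbb E_x\sum_yr(x,y)\big(\pi(y\mid x)-Mb(y\mid x)\big)_+.$$

It is nonnegative, and it is at most $U_t$ for $\pi=\pi^\dagger$.

For the second moment, fix $(x,y)$ and let $a=\min\{\pi,Mb\}$. Then $q+a/M\le3b$. The map $z\mapsto(z-q)^2/(q+z/M)$ is nondecreasing for $z\ge q$, and $a<\pi$ implies $a\ge q$. Therefore

$$\frac{(a-q)^2}{b}\le\frac{3(a-q)^2}{q+a/M}\le\frac{3(\pi-q)^2}{q+\pi/M}.$$

With Lemma A.1(e), this gives $\mathbb E_s\xi^2\le(6+144B^2)\chi_M(\pi,q)$. It follows that $2\gamma\,\mathbb E_s\xi^2\le D(\pi,q)$.

*Admissibility for $t=1$.* Clipping is inactive, so the bias is zero. We have $\gamma_0D_x^0\le17/2000+5/1000<1/72$ and $\gamma_0|\xi|\le\gamma_0(C+B)\le1/2$. Since $\pi+q\le2C\mu$, we also have $\sum_y(\pi-q)^2/\mu\le2C\chi_{1,x}(\pi,q)$. Hence $\mathbb E_s\xi^2\le(4C+144B^2)\chi_1(\pi,q)$, and so $2\gamma_0\mathbb E_s\xi^2\le D^0(\pi,q)$.

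*Bounding $\Gamma$.* Write $7D^0=7\zeta_0\chi_1+35\zeta\chi_M+35\nu\,\mathrm{KL}$, and assign $\beta I(w)/3$ to each term. By Lemma A.1(b), the first term is absorbed if $\zeta_0\le\beta/126$, and the second if $\zeta\le\beta\log(eM)/(630M)$. Otherwise, their $w$-averages are at most $14\zeta_0$ and $35\zeta C$, by parts (a) and (c). The third term is always absorbed. Thus $\Gamma(D^0)\le\Gamma_0+\Gamma_1$, and in the same way $\Gamma(D)\le\Gamma_1$.

*Telescoping.* Apply Lemma A.2 to iteration 1, and separately to the run formed by all later iterations. Within each iteration, use concavity of $J$ and convexity of $D(\pi^\dagger,\cdot)$. With $a_t=D(\pi^\dagger,\pi_t)$, this yields

$$J(\pi^\dagger)-J(\pi_1)+5a_1\le\frac{6L}{\gamma_0n}+\Gamma_0+\Gamma_1,$$

$$\sum_{t=2}^T\big[J(\pi^\dagger)-J(\pi_t)+5a_t-4a_{t-1}-U_t\big]\le\frac{3L}{\gamma n}+(T-1)\Gamma_1.$$

Add the two inequalities. The terms involving $a_t$ sum to at least $\sum_{t=2}^Ta_{t-1}$, which proves (3.3). □

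## B TECHNICAL PROOFS FOR SECTION 4

We write $\mathrm{kl}$ for the divergence between Bernoulli distributions and use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. For $\Delta\le1/4$, this gives

$$\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)\le22\Delta^2,\qquad\mathrm{kl}(\tfrac12+2\Delta,\tfrac12)\le16\Delta^2.$$

The *Gibbs policy* of $r$ is proportional to $\mu e^{r/\beta}$. It maximizes the objective at every prompt. If it equals $\pi^\dagger$, then $J(\pi^\dagger)-J(p)=\beta\,\mathrm{KL}(p\|\pi^\dagger)$.

***Proof of Theorem 4.1.*** Take one prompt, two completions, uniform $\mu$, and $\Pi=\{(\frac23,\frac13),(\frac13,\frac23)\}$. The mean rewards are $(\frac12+\Delta,\frac12-\Delta)$ or the reverse, with $\Delta=1/(7\sqrt{nT})$. The wrong policy loses $2\Delta/3$.

The two transcript laws have KL divergence at most $22/49$, so their total variation distance is at most $1/2$. Averaged over the two instances, each output is wrong with probability at least $1/4$. The average regret is at least $T\Delta/6$. □

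### B.1 Upper bounds under coverage

***Proof of Theorem 4.2(a) and (b).*** Always outputting $\mu$ gives $\mathrm{Reg}_T\le T$. We use two further tunings, both with $\nu=0$.

*Square-root tuning.* For $\bar u\in(0,T]$, take

$$\varepsilon=0,\qquad\zeta_0=\min\{1,\sqrt{\bar u}\},\qquad\zeta=\frac1C\sqrt{\frac{\bar u}{T}},\qquad M=\frac2\zeta.$$

By Lemma A.1(d), the last sum in (3.3) is nonpositive. Since $\bar u/\zeta_0\le\sqrt{\bar uT}$, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\lesssim\Big(1+\frac{B^2CL}{n\bar u}\Big)\sqrt{\bar uT}.\tag{B.1}$$

Take $\bar u=B^2CL/n$ if this is at most $T$, and output $\mu$ otherwise. This proves (a).

In part (b), we have $B\le2$ and $\beta<1$. If $u\le T$, take $\bar u=u$. This tuning does not depend on $\delta$, so integrating the tail bound (B.1) gives $\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{uT}$. When $u>1$, the third entry of $\Psi_{\rm iter}$ exceeds $T$, and (b) follows. Assume from now on that $u\le1$.

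*Replay tuning.* Take

$$\varepsilon=\frac1{8T},\qquad M=8CT,\qquad\zeta=\frac{\beta\log(eM)}{630M}\le\frac2M.$$

Then $Mb_t\ge C\mu\ge\pi^\dagger$, so $U_t=0$. Also $\Gamma_1=0$.

The number of reserve requests is binomial with mean at most $n/8$, and an abort requires more than $n/2$ requests. By Chebyshev's inequality, this has probability at most $1/n$. The regret never exceeds $BT\le2T$. Integrating (3.3) therefore gives

$$\mathbb E\,\mathrm{Reg}_T\lesssim\frac u{\zeta_0}+\Gamma_0+\frac{uT}{\beta\log(CT)}+\frac Tn.$$

The last term is dominated by the preceding one. The better of $\zeta_0=\beta/126$ and $\zeta_0=\sqrt u$ makes the first two terms $O(\Psi_{\rm init})$. Choosing the better of the two tunings proves (b). □

### B.2 The lower bound

We begin with the first batch, using Assouad's method.

**Lemma B.1.** *Let $\beta\log C\le1/16$ and $N\ge16$. There is a family of at most $N$ Bernoulli instances, whose Gibbs policies form $\Pi$ and are all at most $C\mu$, on which every learner has average regret $\gtrsim\Psi_{\rm init}$. If $u\le\beta^2$, then $\pi\le2\pi'$ for all $\pi,\pi'\in\Pi$.*

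***Proof of Lemma B.1.*** Take $\lfloor\log_2N\rfloor\ge d$ equally likely prompts and the completions $\{+,-,0\}$. Let $\mu(\pm)=1/C$ and $\mu(0)=1-2/C$. For a sign vector $v$, set

$$r_v(x,\pm)=\tfrac12\pm v_x\Delta,\qquad r_v(x,0)=0,\qquad\Delta=\tfrac1{10}\min\{1,\sqrt u\}.$$

Put $W=(2/C)e^{1/(2\beta)}\ge1$. Every Gibbs policy $\pi_v$ has the same normalizer $W\cosh(\Delta/\beta)+\mu(0)\ge1$. Thus $\pi_v(0)\le\mu(0)$ and $\pi_v(\pm)\le1=C\mu(\pm)$. Ratios between these policies are at most $e^{2\Delta/\beta}$, which is below $2$ if $u\le\beta^2$.

Let $v$ and $v'$ differ only at $x$. For any $p$, Jensen's inequality gives

$$\begin{aligned}\mathrm{KL}_x(p\|\pi_v)+\mathrm{KL}_x(p\|\pi_{v'})&\ge-2\log\sum_y\sqrt{\pi_v(y\mid x)\pi_{v'}(y\mid x)}\\&=2\log\frac{W\cosh(\Delta/\beta)+\mu(0)}{W+\mu(0)}\ \ge\ 4\log\cosh\frac\Delta{2\beta}.\end{aligned}$$

The last step uses $W\ge\mu(0)$.

The laws of the first batch under $v$ and $v'$ have KL divergence at most $44\Delta^2/u<1/2$, so their total variation distance is at most $1/2$. Averaging over $v$ and $x$, the expected regret of $\pi_1$ is at least

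$$\beta\log\cosh\frac{\Delta}{2\beta}\gtrsim\min\Big\{\Delta,\frac{\Delta^2}\beta\Big\}\gtrsim\Psi_{\rm init}.$$

Later iterations have nonnegative regret. □

The next construction makes the first batch too small to identify the optimal policy. Further information can be obtained only through completions that are usually suboptimal. Fix the constants $\theta=e^{24}$ and $K_0=256\theta$.

**Lemma B.2.** *Let $N\ge(CT)^4$, $\tau\in[K_0,T]$ and $\Delta\in[4\beta\log(CT),1/4]$, and suppose $\tau/\Delta\le\sqrt{T/u}$. There is a family of $N$ Bernoulli instances, whose Gibbs policies form $\Pi$ and are all at most $C\mu$, on which every learner has average regret $\gtrsim u\tau/\Delta$.*

***Proof of Lemma B.2.*** *Construction.* Let $A=\lfloor C\rfloor-1\ge C/3$, and let $\mu$ be uniform on $\{0,1,\dots,A\}$. Every policy is then at most $C\mu$. Define

$$K=A\tau,\qquad m=\Big\lfloor\frac{d}{128\Delta^2}\Big\rfloor,\qquad P=\Big\lfloor\frac{mK}{2\theta}\Big\rfloor,\qquad Q=\frac P{16},\qquad\sigma=\frac{Q\tau}{nT}.$$

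We have $K_0\le K\le CT$ and $d\ge4\log K_0>100$. It follows that

$$m\ge\max\Big\{\frac d{10},\frac d{256\Delta^2}\Big\},\qquad Q\ge\frac{mK}{64\theta}\ge4m\ge40,\qquad\sigma\le\frac{u\tau^2}{\Delta^2T}\le1.$$

With probability $1-\sigma$, the prompt is a fixed inactive prompt with zero rewards. Otherwise it is an *active* prompt $(h_1,\dots,h_N)$ with independent coordinates. Each coordinate takes each value in $\{1,\dots,A\}$ with probability $1/K$, and equals $0$ with probability $1-1/\tau$.

In instance $v\in\{1,\dots,N\}$, the mean reward at an active prompt is

$$r_v(h,y)=\begin{cases}\frac12+\Delta,&y=0,\\[2pt]\frac12+2\Delta,&y=h_v\ne0,\\[2pt]\frac12,&\text{otherwise.}\end{cases}$$

The best completion is $h_v$, and every other completion is worse by at least $\Delta$. Let $\mathbb P_v$ be the law of the interaction. Let $\mathbb P_0$ be the law when the middle case is replaced by $\frac12$.

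For the analysis, append a batch $T+1$ drawn from $\pi_T$, and order all rollouts chronologically. A *probe* is a rollout with an active prompt and $y\ne0$. A *$v$-hit* is a probe with $y=h_v$. Let $E_v$ be the event that at least $m$ of the first $P$ probes are $v$-hits. If there are fewer than $P$ probes, all of them are counted.

*Step 1: few of the events $E_v$ occur together.* Let $\ell=\lceil K\log K\rceil\le\sqrt N$, and fix a set $\mathcal S$ of $\ell$ indices. For rollout $i$, put $X_i=0$ if its prompt is inactive, and otherwise

$$X_i=\max_{1\le y\le A}\Big(\big|\{v\in\mathcal S:h_v=y\}\big|-\frac{\theta\ell}K\Big)_+.$$

These variables depend only on the prompts, so they are independent for every learner. Each count is binomial with mean $\ell/K$. Hence

$$\mathbb E\,e^{24X_i}\le1+\sigma A\exp\Big(\frac{(\theta-1)\ell}K-\frac{24\theta\ell}K\Big)\le1+\frac{\sigma A}{K^2}.$$

Since $\sigma nTA=QK$, multiplying over the $n(T+1)$ rollouts gives $\mathbb E\exp(24\sum_iX_i)\le e^{2Q/K}\le e^m$.

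Suppose $E_v$ holds for every $v\in\mathcal S$. Counting hits among the first $P$ probes gives $\ell m\le P\theta\ell/K+\sum_iX_i$, so $\sum_iX_i\ge\ell m/2$. By Markov's inequality and a union bound over $\mathcal S$, the probability that at least $\ell$ of the events occur is at most

$$N^\ell e^{m-12\ell m}\le e^{m-2\ell m}\le e^{-10m}\le1/N.$$

Here we used $d\le10m$. Thus $\sum_v\mathbb P_0(E_v)\le\ell$, and

$$\bar q:=\frac1N\sum_v\mathbb P_0(E_v)\le N^{-1/2}.$$

*Step 2: change of measure.* Stop the transcript at the $m$-th $v$-hit, or at the end if there is none. The stopped transcript determines $E_v$. The laws $\mathbb P_v$ and $\mathbb P_0$ differ only in the rewards of $v$-hits. By the chain rule, their KL divergence on the stopped transcript is at most $16m\Delta^2\le d/8$.

Let $\bar p=N^{-1}\sum_v\mathbb P_v(E_v)$. Data processing and joint convexity give

$$\frac d8\ge\mathrm{kl}(\bar p,\bar q)\ge\frac{\bar p\,d}2-\log2.$$

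Hence $\bar p\le1/2$.

*Step 3: counting mistakes.* Define three counts:

- $Z_v$ is the number of rollouts in batches $2,\dots,T+1$ with an active prompt and $y\ne h_v$.
- $O_v$ is the number of active prompts in those batches with $h_v\ne0$.
- $F$ is the number of active prompts in batch 1.

We have $\mathbb EF=Q\tau/T\le Q$, so $\Pr(F>8Q)\le1/8$. The count $O_v$ is binomial with mean $Q$, so $\Pr(O_v<Q/2)\le4/Q\le1/8$.

Suppose that $E_v$ fails, $F\le8Q$ and $O_v\ge Q/2$. If there are at least $P$ probes, then $Z_v\ge P-F-m\ge Q/4$. If there are fewer, the total number of $v$-hits is below $m$, and $Z_v\ge O_v-m\ge Q/4$. Averaged over $v$, the three conditions hold with probability at least $1/4$. Therefore

$$\frac1N\sum_v\mathbb E_vZ_v\ge\frac Q{16}.$$

*Step 4: mistakes cost regularized regret.* At an active prompt, the Gibbs policy is at least as good as the point mass on $h_v$. Since $\mu$ is uniform, a distribution $p$ with Shannon entropy $\mathcal H(p)$ loses at least $\Delta\,p(y\ne h_v)-\beta\mathcal H(p)$. The Gibbs variational formula and $\Delta\ge4\beta\log K$ give

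$$\beta\mathcal H(p)-\frac\Delta2\,p(y\ne h_v)\le\beta\log\big(1+Ae^{-\Delta/(2\beta)}\big)\le\frac{\beta A}{K^2}.$$

The loss at the inactive prompt is nonnegative. Batch $t+1$ is drawn from $\pi_t$, so

$$n\,\mathbb E_v\mathrm{Reg}_T\ge\frac\Delta2\mathbb E_vZ_v-\frac{\sigma nT\beta A}{K^2}=\frac\Delta2\mathbb E_vZ_v-\frac{\beta Q}K.$$

Average over $v$, and use $\beta\le\Delta$ and $K\ge64$. The average regret is at least

$$\frac{\Delta Q}{64n}\gtrsim\frac{\Delta mK}{n}\gtrsim\frac{u\tau}\Delta.\qquad\square$$

**Lemma B.3.** *The lower bounds of Lemmas B.1 and B.2 also hold for deterministic verifiers, with $\pi^\dagger$ the best policy in the class.*

***Proof of Lemma B.3.*** Attach to each prompt an independent uniform tag $i\in\{1,\dots,G\}$, which $\mu$ and the policies in $\Pi$ ignore. Draw a table of independent bits $R(x,i,y)\sim\mathrm{Bernoulli}(r(x,y))$ once. Each table is a deterministic verifier. Let $J_R$ be its objective.

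A learner for the tagged problem can be simulated in the original problem. When it outputs $\pi_t$, output the average $\bar\pi_t$ over tags. On receiving $(x,y,R)$, draw a tag with probability proportional to $\pi_t(y\mid x,i)$. Report $R$ if $(x,i,y)$ is new, and the previously reported bit otherwise. This reproduces the law of the tagged transcript.

Given the transcript, unseen table entries have mean $r$, and the tags seen so far have total probability at most $nT/G$. Together with convexity of KL, this gives

$$\mathbb EJ_R(\pi_t)\le\mathbb EJ(\bar\pi_t)+nT/G.$$

Also $\mathbb E\max_\Pi J_R\ge\max_\Pi J$. The expected regret on a random table is thus at least that of the simulating learner minus $nT^2/G$. Take $G$ large and choose a table that attains at least the average. □

***Proof of Theorem 4.2(c).*** It suffices to prove each of the two lower bounds separately. Lemma B.1 gives $\Psi_{\rm init}$. If $T<K_0$, then $\Psi_{\rm iter}\lesssim\Psi_{\rm init}$, so assume $T\ge K_0$.

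As $\tau$ and $\Delta$ vary over their intervals in Lemma B.2, the ratio $\tau/\Delta$ takes every value in $[4K_0,\ T/(4\beta\log(CT))]$. Let $c=(4K_0)^{-2}$. If $u\le cT$, choose

$$\frac\tau\Delta=\min\Big\{\sqrt{\frac Tu},\ \frac{T}{4\beta\log(CT)}\Big\}.$$

Lemma B.2 then gives regret $\gtrsim\Psi_{\rm iter}$.

If $u>cT$, double $n$ repeatedly until $u\in[cT/2,cT]$. This can only help the learner, which may discard rollouts. The choice $\tau/\Delta=4K_0$ now gives regret $\gtrsim T\ge\Psi_{\rm iter}$.

Lemma B.3 gives the statement for deterministic verifiers. □

### B.3 Bounded regret under local regularity

***Proof of Theorem 4.3.*** The tuning gives $\Gamma_0=\Gamma_1=0$, and the algorithm never aborts because $\varepsilon=0$. Moreover,

$$\frac Ln\Big(\frac1{\gamma_0}+\frac1\gamma\Big)\lesssim\mathfrak B+\frac{\nu\Lambda L}n.$$

In part (a), every $U_t$ vanishes, and the claim follows from (3.3).

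*The variant for part (b).* Output $\mu$ in the first $k-1$ iterations, at a total cost of at most $k-1$. The first $k$ batches then come from $\mu$. From these rollouts compute

$$\hat r(\pi)=\frac1{kn}\sum_{i=1}^{kn}R_i\frac{\pi(y_i\mid x_i)}{\mu(y_i\mid x_i)}.$$

Run the algorithm of Section 3 with batch $k$ as its first batch, and with one change. In a later iteration with anchor $q$, call $\pi\in\Pi$ *flagged* if $\pi\le Mq$ fails. For a flagged policy, replace the first term of (3.1) by the constant

$$c(\pi)=\hat r(\pi)-\hat r(q)-2\omega.$$

*Accuracy of $\hat r$.* The summands lie in $[0,C]$ and have variance at most $C$. By Bernstein's inequality, $|\hat r(\pi)-r(\pi)|\le\omega$ for all $\pi\in\Pi$, except with probability

$$2Ne^{-kn\omega^2/(3C)}\le\delta/2.$$

By linearity, the same bound holds for mixtures. The analysis of the algorithm's first iteration is unchanged. To analyze the later iterations, condition on the first $k$ batches and assume this event.

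*Admissibility.* For an unflagged policy, the estimate is unchanged and clipping is inactive, so the bias is zero.

For a flagged policy, Assumption 2 gives $\mathrm{KL}(\pi\|q)>\kappa$, and hence $4\omega\le\nu\,\mathrm{KL}(\pi\|q)$. Its bias is $r(\pi)-r(q)-c(\pi)\in[0,4\omega]$. Cauchy–Schwarz gives $(r(\pi)-r(q))^2\le\chi_1(\pi,q)/2$. Since $\omega\le1$,

$$c(\pi)^2\le\chi_1(\pi,q)+32\omega^2\le\chi_1(\pi,q)+8\nu\,\mathrm{KL}(\pi\|q).$$

Lemma A.1(e) now yields

$$\mathbb E_s\xi(\pi)^2\le146B^2\chi_1(\pi,q)+16\nu\,\mathrm{KL}(\pi\|q).$$

Thus $2\gamma\,\mathbb E_s\xi(\pi)^2\le D(\pi,q)$. Also $\gamma|\xi(\pi)|\le\gamma(5+B)\le1/2$. The run is therefore admissible.

*Conclusion.* The proof of Theorem 3.1 applies with $U_t$ replaced by the bias of $\pi^\dagger$. Whether or not $\pi^\dagger$ is flagged, this bias is at most $D(\pi^\dagger,\pi_{t-1})$. The last sum in (3.3) is therefore nonpositive. Adding the cost of the first $k-1$ iterations proves (b). □

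## C ADDITIONAL WORKS

### C.1 KL-regularized learning

Fast rates for the final policy under coverage and realizability are due to Zhao et al. (2024; 2025b). Ji et al. (2026a;b) give nearly matching online and offline bounds for tabular bandits.

For a realizable class of $N$ reward functions with eluder complexity $d_E$, Zhao et al. (2025a) prove cumulative regret $O(\beta^{-1}d_E\log(NT/\delta))$. Wang et al. (2026) replace $d_E$ by $e^{2/\beta}\log T$. Theorem 4.2(c) shows that these factors cannot be replaced by a polynomial in the coverage coefficient, $1/\beta$, $\log N$ and $\log T$. Hong et al. (2026) allow pointwise misspecification. They compete with the unrestricted optimum, whereas (1.1) and our results compete with the best policy in the class.

### C.2 Coverage in post-training

Yuan et al. (2025) analyze trajectory residual minimization under realizability and obtain an $n^{-1/2}$ rate. Kim et al. (2026) show that on-policy preference learning improves its own coverage for realizable linear softmax policies. Huang et al. (2026) show that resetting the reference policy preserves coverage. The protocol, the regret criterion and the local regularity condition studied here come from Anonymous (2026).

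### C.3 Aggregation and bandits with expert advice

Exponential weights with importance-weighted rewards is the EXP4 method of Auer et al. (2002). Eldowa et al. (2024) bound its variance through a $\chi^2$-information of the policy set. Agarwal et al. (2014) obtain square-root regret with few policy updates, and Theorem 4.2(a) is a coverage analogue of these classical rates. Girard et al. (2025) obtain faster best-in-class rates under a Hölderian error bound.

Averaging the iterates and exploiting a Jensen gap come from progressive mixtures (Juditsky et al., 2008; Audibert, 2009). Our bonus is related to Q-aggregation (Lecué and Rigollet, 2014) and to the use of negative regret terms to cancel the comparator's variance (Lee et al., 2020). The reserve implements defensive importance sampling (Hesterberg, 1995) with rollouts that have already been collected.

Random advice together with a safe action also appears in the lower bound of Chase et al. (2025), which treats unregularized bandits against an adaptive adversary. Lemma B.2 uses independent prompts and separately tunes how often prompts are active and how often the advice departs from the safe action. This is what produces the $T/\log(CT)$ phase.
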